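\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ad}{ad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ph}{\varphi}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{prb}[thm]{Problem}
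\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Scalable accessibility and controllability analysis of structured networks of Lur'e systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linearly coupled networks in which each node is a single-input single-output linear system, of any dimension, with an analytic static nonlinearity in feedback.
We exclude polynomial nonlinearities of degree at most two and, at nodes of relative degree one, an explicit family of sinusoidal and exponential ones.
For first order nodes none of these exclusions can be dropped.
The main result determines, for every choice of weights, all states from which the network is strongly accessible.
The only obstructions are an uncontrollable node, a node that no input reaches, and two similar nodes that stay synchronized under all inputs.
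Hence a network given by pattern matrices is strongly accessible from almost every state, for all parameter values, if and only if its nodes are strongly structurally controllable and are reached from the inputs by links that are certainly present.
The color change conditions that the linear theory imposes on the interconnection disappear.
If the nonlinearities grow like signed powers with distinct positive exponents other than one, the same test characterizes global controllability for all parameter values.
\end{abstract}

\section{Introduction}

The subject of this paper is strong structural controllability of networks with nonlinear nodes.
We start from the {\em structured networks} of Jia, Shali, van Waarde, Camlibel and Trentelman \cite{source}.
In such a network, single-input single-output node systems are coupled by a static linear law.
Of each parameter one knows only whether it is zero, nonzero or arbitrary, and controllability is required for {\em all} parameter values.
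We add one ingredient: every node carries a static nonlinearity in feedback, so that it becomes a Lur'e system.
Duffing oscillators, pendula and FitzHugh--Nagumo neurons are of this form.

For linear nodes, strong structural controllability is governed by zero forcing and related color change rules \cite{MZC,unify}.
It is shown in \cite{source} that in these tests every node, of whatever dimension, can be replaced by one of six standard nodes of dimension at most two.
Multivariable nodes are considered in \cite{Ni}.
The resulting conditions are demanding.
Connectivity and a single input often suffice for almost all parameter values \cite{Cowan}, whereas a guarantee for all values may require nearly as many inputs as nodes.

For nonlinear networks the basic notion is {\em strong accessibility}, which means that the states reachable in a given time fill a set with nonempty interior.
It coincides with controllability for linear systems and is weaker in general.
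Angulo, Aparicio and Moog \cite{Angulo} give graph conditions under which almost all nonlinear systems with a given graph are accessible.
This is a weak structural statement, which does not decide a prescribed model with prescribed weights.
The work closest to ours is that of Cuneo and Eckmann \cite{CE} on particles joined by polynomial springs.
They discovered that inequivalent nonlinear forces allow one particle to control several neighbors, and obtained sufficient conditions for the Lie bracket rank condition.
Their criterion can be inconclusive when forces are equivalent.
For more general potentials, the sufficient condition of \cite{CEHR} is again a zero forcing rule.
Related work concerns the effect of symmetry in small neuronal networks \cite{Whalen} and ensembles of uncoupled systems with a common input \cite{Li,ABS}.

Here we obtain conditions that are necessary and sufficient, and that hold for every choice of weights.
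The nodes may be identical or different and may have any dimension.
Their nonlinearities are analytic and need only avoid a short explicit list (Assumption~\ref{a:main}).
Under this assumption our contributions are as follows.
\begin{enumerate}
\item We characterize the states from which a network is strongly accessible.
If the nodes have controllable linear parts and are connected to the inputs, synchronization of two similar nodes is the only obstruction.
For first order nodes, the list of excluded nonlinearities is exact.
\item We deduce that a structured network is strongly accessible from almost every state, for all parameter values, if and only if it passes a test on each separate node and a connectivity test.
Under additional assumptions on the nonlinearities, the same tests characterize local and global controllability for all parameter values.
\item For identical controllable nodes starting at rest, we show that the bound on the reachable set given by equitable partitions is attained.
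For minimal nodes without similarities and a strongly connected graph, we show that one input and one output determine the state and all weights.
\end{enumerate}

The proof of the main result attaches a Lie algebra of vector fields on the line to a group of nodes that receive a common signal.
A classical Wronskian identity for such vector fields (see Razmyslov \cite{Raz}) then produces an algebra of functions that separates unsynchronized nodes.

The paper is organized in the following way.
Section~\ref{s:pre} collects known facts, and Section~\ref{s:net} introduces the networks, the problem and a running example.
Section~\ref{s:main} contains the main theorem.
Section~\ref{s:scal} derives the scalable tests, and Section~\ref{s:more} treats homogeneous networks and identifiability.
Section~\ref{s:con} concludes.
The two longer proofs are in the Appendix.

\section{Preliminaries}\label{s:pre}

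We write $\diag(\cdot)$ for a block diagonal matrix, $\col(\cdot)$ for stacked vectors, and $e_k$ for the $k$-th standard basis vector.
A {\em pattern matrix} $\cM$ has entries in $\{0,\ast,?\}$.
Its {\em pattern class} $\cP(\cM)$ consists of the real matrices of the same size that are zero where $\cM$ has a $0$ and nonzero where $\cM$ has a $\ast$.
A pair $(\cA,\cB)$ is {\em strongly structurally controllable} if every pair in $\cP(\cA)\times\cP(\cB)$ is controllable.
A graph test for this property is given in \cite{unify}.

Consider a system
\begin{equation}\label{e:gen}
\dot x=F(x)+Gu,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
with $F$ real analytic and $G$ a constant matrix.
Inputs are piecewise constant and right continuous, and trajectories are considered for as long as they exist.
The system is called
\begin{itemize}
\item {\em strongly accessible from $x^0$} if, for all small $T>0$, the set of states reachable from $x^0$ at time $T$ has nonempty interior;
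\item {\em locally controllable} if, for all $T>0$, the states reachable from $0$ within time $T$ form a neighborhood of $0$;
\item {\em globally controllable} if, for all $T>0$, any state can be steered to any other within time $T$.
\end{itemize}

The Lie bracket is $[X,Y]=(DY)X-(DX)Y$.
Let $\cL_0$ be the smallest Lie algebra of vector fields that contains the columns of $G$ and is closed under $X\mapsto[X,F]$.
Put $\Delta(x)=\{X(x)\mid X\in\cL_0\}$.
The {\em orbit} of $x^0$ is the set of points obtained from $x^0$ by following the fields $F+Gu$ forward and backward in time.

\begin{prp}\label{p:known}
The following hold for \eqref{e:gen}.
\begin{enumerate}[(a)]
\item The system is strongly accessible from $x^0$ if and only if $\Delta(x^0)=\R^n$ \cite{SJ,Jur}.
\item Each orbit is a connected immersed analytic submanifold.
The field $F$ and all fields in $\cL_0$ are tangent to it, and $\dim\Delta$ is constant on it \cite{SJ,Jur}.
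\item If $F$ is odd and $\Delta(0)=\R^n$, then the system is locally controllable \cite{Bru,Sus}.
\end{enumerate}
\end{prp}

\section{Structured Networks of Lur'e Systems}\label{s:net}

For $k=1,\dots,N$, the {\em node system} at node $k$ is
\begin{equation}\label{e:node}
\dot x_k=A_kx_k+B_k\big(\ph_k(y_k)+v_k\big),\qquad y_k=C_kx_k,
\end{equation}
with state $x_k\in\R^{n_k}$, scalar input $v_k$ and scalar output $y_k$.
We call $\ph_k:\R\to\R$ its {\em characteristic}.
The nodes are coupled by the law
\begin{equation}\label{e:law}
v=Wy+Hu,\qquad W\in\R^{N\times N},\ H\in\R^{N\times m}.
\end{equation}
Let $x=\col(x_1,\dots,x_N)\in\R^n$ and $A=\diag(A_1,\dots,A_N)$, and define $B$ and $C$ like $A$.
With $\ph(y)=\col(\ph_1(y_1),\dots,\ph_N(y_N))$, the network is the system \eqref{e:gen} with
\begin{equation}\label{e:net}
F(x)=(A+BWC)x+B\ph(Cx),\qquad G=BH.
\end{equation}
Its graph has an edge from node $j$ to node $k$ if $W_{kj}\ne0$, and from input $i$ to node $k$ if $H_{ki}\neq0$.
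The network is {\em input connected} if every node is the end of a path that starts at an input.

A {\em structured network} is given by fixed characteristics $\ph_k$ and pattern matrices $\cA_k,\cB_k,\cC_k,\cW,\cH$.
Its {\em realizations} are the networks \eqref{e:net} whose matrices lie in the corresponding pattern classes.
For $\ph=0$ this is the model of \cite{source}.

\begin{prb}
Characterize the structured networks all of whose realizations are strongly accessible, or controllable, by conditions that do not involve the full state space $\R^n$.
\end{prb}

\begin{exa}\label{x:1}
Take $N\ge4$ mass-spring-damper systems
\[
m_k\ddot p_k+d_k\dot p_k+\ell_kp_k=\ph_k(p_k)+v_k,\qquad y_k=p_k,
\]
with unknown positive $m_k,d_k,\ell_k$.
Their linear parts have the patterns
\[
\cA_k=\begin{bmatrix}0&\ast\\ \ast&\ast\end{bmatrix},\quad
\cB_k=\begin{bmatrix}0\\ \ast\end{bmatrix},\quad
\cC_k=\begin{bmatrix}\ast&0\end{bmatrix}.
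\]
We couple them in a star with center $1$.
Thus $\cW_{1k}=\cW_{k1}=\ast$ for $k\ge2$, the diagonal entries of $\cW$ are $?$, and its other entries are $0$.
A single force acts on the center, so $\cH=\col(\ast,0,\dots,0)$.

If $\ph=0$ and the leaves have equal parameters, then $A+BWC$ has an eigenvalue of geometric multiplicity at least $N-2$.
The linear network therefore needs at least $N-2$ inputs to be strongly structurally controllable, wherever they are placed.
\end{exa}

\section{Conditions for accessibility of networks}\label{s:main}

The following assumption is in force from now on, except in Proposition~\ref{p:sharp}.
For a structured network it is imposed on every realization.

\begin{asm}\label{a:main}
For each $k$:
\begin{enumerate}[(a)]
\item $C_k\ne0$, and $\ph_k$ is real analytic on $\R$;
\item $\ph_k$ is not a polynomial of degree at most two;
\item if $C_kB_k\neq0$, there is no real $\kappa\ne0$ with $\ph_k''''=\kappa\ph_k''$.
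\end{enumerate}
\end{asm}

The functions excluded in (c) are the sums of an affine function and a combination of $e^{\pm\lambda\eta}$, with $\lambda$ real or imaginary.
All polynomials of degree at least three are allowed, and so is $\tanh$.
For the nodes of Example~\ref{x:1}, $\sin$ is allowed as well.

If $(A_k,B_k)$ is controllable, there is a smallest integer $\rho_k\ge1$ such that
\[
\gamma_k:=C_kA_k^{\rho_k-1}B_k\ne0 .
\]
This is the {\em relative degree} of node $k$.
For such nodes we make the following definition.

\begin{defn}\label{d:sim}
A {\em similarity} from node $k$ to node $l$ is a pair of real numbers $(a,\beta)$ with $a\ne0$ such that $\rho_k=\rho_l$ and
\[
\gamma_k\ph_k''(\eta)=a\gamma_l\ph_l''(a\eta+\beta)\quad\text{for all }\eta\in\R.
\]
Two nodes $k\ne l$ are {\em synchronized from $x^0$} if there is a similarity $(a,\beta)$ from $k$ to $l$ such that $y_l(t)=ay_k(t)+\beta$ along every trajectory that starts at $x^0$.
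\end{defn}

\begin{lem}\label{l:count}
A similarity from a node to itself has $a=\pm1$.
There are at most countably many similarities between any two nodes.
\end{lem}
\begin{IEEEproof}
The similarities from $k$ to itself, viewed as maps $\eta\mapsto a\eta+\beta$, form a group.
If $a\ne1$, the map has a fixed point.
If $\ph_k''$ vanishes there to order $j\ge0$, then $a^{j+1}=1$, so $a=-1$.
The translations in the group are periods of the nonconstant continuous function $\ph_k''$.
Hence they form a countable subgroup, of index at most two.
Finally, two similarities from $k$ to $l$ differ by an element of this group.
\end{IEEEproof}

We can now state the main result of the paper.

\begin{thm}\label{t:main}
Let Assumption~\ref{a:main} hold, and let $W$, $H$ and $x^0$ be arbitrary.
The network \eqref{e:net} is strongly accessible from $x^0$ if and only if
\begin{enumerate}[({A}1)]
\item $(A_k,B_k)$ is controllable for every $k$;
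\item the network is input connected;
\item no two nodes are synchronized from $x^0$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{ap:main}.
An uncontrollable mode of a linear network may be spread over any number of nodes.
Theorem~\ref{t:main} says that in the nonlinear case a loss of accessibility can always be seen on one node or on two.

\begin{cor}\label{c:ae}
If (A1) and (A2) hold, the network is strongly accessible from every state outside a countable union of hyperplanes.
These hyperplanes depend on the nodes only, and not on $W$ or $H$.
If there are no similarities between distinct nodes, the network is strongly accessible from every state.
\end{cor}
\begin{IEEEproof}
If (A3) fails, then $C_lx_l^0=aC_kx_k^0+\beta$ for some $k\neq l$ and some similarity $(a,\beta)$ from $k$ to $l$.
Now apply Lemma~\ref{l:count}.
\end{IEEEproof}

\begin{exa}
Give all masses in Example~\ref{x:1} the Duffing spring $\ph_k(\eta)=-\eta^3$.
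Then $\rho_k=2$ and $\gamma_k=1/m_k$, and the similarities from $k$ to $l$ are $(\pm\sqrt{m_l/m_k},0)$.
So the single force makes the network strongly accessible from every state at which the numbers $p_k^2/m_k$ are distinct.
This holds even if all leaves have the same parameters.
\end{exa}

For first order nodes, parts (b) and (c) of Assumption~\ref{a:main} are exactly what Corollary~\ref{c:ae} requires.
The obstruction is classical.
It is the superposition rule for Riccati equations, which also underlies the constants of motion of Watanabe and Strogatz \cite{WS}.

\begin{prp}\label{p:sharp}
Consider a node of dimension one with $C_kB_k\ne0$ whose analytic characteristic violates (b) or (c).
Then there is an input connected network of four copies of this node that is not strongly accessible from any state.
\end{prp}
\begin{IEEEproof}
Take $W=wI$ and $H=\col(1,1,1,1)$.
The network reads $\dot y_k=f(y_k)+\gamma u$, and $w$ can be chosen such that $f'''=\kappa f'$ for some real $\kappa$.
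The solutions of this differential equation form a three-dimensional space.
It contains the constants and is closed under $(g,h)\mapsto gh'-g'h$.
Every field in $\cL_0$ therefore equals $\col(g(y_1),\dots,g(y_4))$ for a solution $g$, and $\dim\Delta\le3$.
\end{IEEEproof}

\section{Scalable conditions for controllability of structured networks}\label{s:scal}

Theorem~\ref{t:main} has no exceptional weights, so it applies to all realizations of a structured network.
Consider the two conditions
\begin{enumerate}[({S}1)]
\item $(\cA_k,\cB_k)$ is strongly structurally controllable for every $k$;
\item every node is the end of a path from an input whose edges all correspond to $\ast$ entries of $\cW$ and $\cH$.
\end{enumerate}

\begin{thm}\label{t:struct}
For a structured network that satisfies Assumption~\ref{a:main}, the following are equivalent.
\begin{enumerate}[(a)]
\item Every realization is strongly accessible from some state.
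\item Every realization is strongly accessible from almost every state.
\item Conditions (S1) and (S2) hold.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Condition (S1) says that every realization satisfies (A1).
Setting the $?$ entries of $\cW$ and $\cH$ to zero shows that (S2) holds if and only if every realization satisfies (A2).
Hence (a) implies (c) by Theorem~\ref{t:main}, and (c) implies (b) by Corollary~\ref{c:ae}.
Clearly (b) implies (a).
\end{IEEEproof}

\begin{rem}
Condition (S1) is checked one node at a time.
Condition (S2) is a graph search, whose cost does not depend on the dimensions $n_k$.
For linear networks, (S1) is shown to be necessary in \cite{source}, and the remaining influence of a node is described by six standard nodes.
In Theorem~\ref{t:struct} one standard node is enough: every node that satisfies (S1) can be replaced by $\dot y=y^3+v$.
\end{rem}

If the characteristics differ from each other, the same test decides stronger properties.
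Adapting a notion of \cite{CE}, we call $\ph_k$ and $\ph_l$ {\em inequivalent} if there are no real $\mu,a,\beta$ such that $\ph_k''(\eta)=\mu\ph_l''(a\eta+\beta)$ for all $\eta$.

\begin{thm}\label{t:ctrl}
Consider a structured network that satisfies Assumption~\ref{a:main}.
\begin{enumerate}[(a)]
\item Let the characteristics be pairwise inequivalent.
Then every realization is strongly accessible from every state if and only if (S1) and (S2) hold.
\item Let the characteristics be pairwise inequivalent and odd.
Then every realization is locally controllable if and only if (S1) and (S2) hold.
\item Suppose that
\begin{equation}\label{e:growth}
\lim_{|\eta|\to\infty}\frac{\ph_k(\eta)}{\sgn(\eta)|\eta|^{\alpha_k}}=q_k\in\R\setminus\{0\},
\end{equation}
where the exponents $\alpha_k$ are positive, pairwise distinct and different from $1$.
Then every realization is globally controllable if and only if (S1) and (S2) hold.
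\end{enumerate}
\end{thm}
\begin{IEEEproof}
If (S1) or (S2) fails, some realization violates (A1) or (A2).
Then a nonzero linear function of the state evolves independently of the input, which rules out all three properties.
Sufficiency in (a) follows from Corollary~\ref{c:ae}.
In (b) it follows from (a) and Proposition~\ref{p:known}, because $F$ is odd.
Sufficiency in (c) is proved in Appendix~\ref{ap:glob}.
\end{IEEEproof}

\begin{exa}
Example~\ref{x:1} satisfies (S1) and (S2).
With the springs $\ph_k(\eta)=-\eta^{2k+1}$, one force therefore makes it globally controllable for all parameter values, where the linear network needs $N-2$ inputs.
The same is true for
\[
\ph_k(\eta)=\varepsilon\eta(1+\eta^2)^{-1/(2k+2)},\qquad\varepsilon>0,
\]
for which $\alpha_k=k/(k+1)$ and $|\ph_k'|\le\varepsilon$.
So a perturbation with an arbitrarily small Lipschitz constant suffices.
The inputs used in the proof are large, and we make no claim about control energy.
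\end{exa}

\section{Homogeneous networks and identifiability}\label{s:more}

In this section we apply Theorem~\ref{t:main} to networks from which synchronized nodes have been removed.
We use the fact that a linear system $(A_k,B_k,C_k)$ with a finite relative degree is {\em invertible}: its initial state and its output determine its input.
This follows by differentiating the output $\rho_k$ times.

First let all nodes be equal to one node $(A_0,B_0,C_0,\ph_0)$ of dimension $n_0$, with $\ph_0(0)=0$.
A {\em cluster subspace} of $\R^N$ is a subspace defined by equations of the forms $y_k=0$, $y_k=y_l$ and, only if $\ph_0$ is odd, $y_k=-y_l$.
Let $P$ be the smallest cluster subspace with $\im H\subseteq P$ and $WP\subseteq P$.
It is found in at most $N$ rounds, by alternately applying $W$ and passing to the smallest enclosing cluster subspace.
Invariant cluster subspaces correspond to (signed) equitable partitions.
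For linear networks, such partitions bound the controllable subspace, but the bound is often strict \cite{Rahmani,ZCC}.

\begin{thm}\label{t:hom}
Let the nodes be identical and satisfy Assumption~\ref{a:main}, with $(A_0,B_0)$ controllable and $\ph_0(0)=0$.
Then the subspace $P\otimes\R^{n_0}$ is invariant, and the network restricted to it is strongly accessible from $0$.
In particular, the network is strongly accessible from $0$ if and only if $P=\R^N$.
If $\ph_0$ is odd, this is also equivalent to local controllability.
\end{thm}
\begin{IEEEproof}
The map $\ph$ preserves every cluster subspace, so $P\otimes\R^{n_0}$ is invariant.
Let $Q\subseteq P$ be the smallest cluster subspace that contains $y(t)$ for all trajectories from $0$.
Let $h^\top y=0$ be one of its defining equations.
Then $h^\top\ph(y(t))=0$, so $h^\top y(t)$ is the zero state response of $(A_0,B_0,C_0)$ to $h^\top v(t)$.
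Invertibility gives $h^\top v(t)=0$.
It follows that $\im H\subseteq Q$, that $Wy(t)\in Q$, and that $x(t)\in Q\otimes\R^{n_0}$.

Write $Q=\im R$, where the columns of $R$ are nonzero, have entries in $\{0,\pm1\}$, and have disjoint supports.
The entry $-1$ is used only if $\ph_0$ is odd.
Let $J$ select one node from each support, with $JR=I$.
The selected nodes evolve as the homogeneous network with matrices $JWR$ and $JH$.
None of its outputs vanishes on all trajectories from $0$, so it is input connected.
A similarity that synchronizes two of its nodes from $0$ has $\beta=0$, and $a=\pm1$ by Lemma~\ref{l:count}.
If $a=-1$, then $\ph_0''$ is odd, and hence so is $\ph_0$.
For either sign this contradicts the minimality of $Q$.

By Theorem~\ref{t:main}, the smaller network is strongly accessible from $0$.
Hence the vectors $y(t)$ span $Q$, so $WQ\subseteq Q$ and $Q=P$.
The last claim follows from Proposition~\ref{p:known}.
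\end{IEEEproof}

\begin{exa}
In Example~\ref{x:1}, take identical Duffing nodes and let $W$ have zero diagonal.
The linearization at $0$ is uncontrollable for all weights, since its leaves move in proportion to each other.
However, $P$ contains $e_1$ and $We_1$.
If the numbers $|W_{k1}|$, $k\ge2$, are distinct, then $P=\R^N$ and the network is locally controllable.
\end{exa}

Next, suppose that $My$ is measured, where $M$ is a real matrix.
Call node $k$ {\em measured} if $Me_k\ne0$.
The following result is in the spirit of the uniqueness theorems of Albertini and Sontag \cite{AS} for recurrent neural networks.
In our setting, the input may enter at a single node.

\begin{thm}\label{t:id}
Let the nodes satisfy Assumption~\ref{a:main} and have controllable and observable linear parts.
Assume that the only similarities are the pairs $(1,0)$ from a node to itself.
Let $(W,H,M)$ and $(\hat W,\hat H,\hat M)$ define input connected networks on these nodes.
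Assume that in the first network every node has a path, possibly of length zero, to a measured node.
If the networks, started at $x^0$ and $\hat x^0$, give the same measurements for every input, then
\[
(W,H,M,x^0)=(\hat W,\hat H,\hat M,\hat x^0).
\]
\end{thm}
\begin{IEEEproof}
Drive both networks by the same input, and put $r=\hat y-y$.
Let $\Sigma$ be the set of $k$ for which $r_k$ vanishes for all inputs.
For each $k\in\Sigma$, delete the second copy of node $k$ and let its outgoing edges start from the first copy.
This leaves the trajectories of the remaining nodes unchanged.
It also preserves their intervals of existence, because a deleted state obeys a linear equation driven by the remaining outputs and by $u$.
The resulting network satisfies (A1)--(A3).
Hence, for small $T$, the values of $y(T)$ and $(r_j(T))_{j\notin\Sigma}$ together fill a set with nonempty interior.

The identity $(\hat M-M)y+\hat Mr=0$ now shows that $\hat M=M$ and that $\Sigma$ contains all measured nodes.
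Let $k\in\Sigma$.
The difference $\hat x_k-x_k$ is a trajectory of $(A_k,B_k,C_k)$ with zero output and with input
\[
\hat v_k-v_k=e_k^\top\big((\hat W-W)y+\hat Wr+(\hat H-H)u\big).
\]
By invertibility, this signal does not depend on the choice of $u$.
Thus the $k$-th rows of $\hat W$ and $\hat H$ equal those of $W$ and $H$, and $W_{kj}=0$ for $j\notin\Sigma$.
So $\Sigma$ contains every node with a path to a measured node, that is, all nodes.
Then $\hat v=v$, and observability gives $\hat x^0=x^0$.
\end{IEEEproof}

The hypothesis on similarities holds, for instance, for $\ph_k(\eta)=\eta^{2k+2}$.
For a strongly connected graph, one actuated node and one measured node then determine the initial state and all weights.

\section{Conclusion and Discussion}\label{s:con}

We have characterized strong accessibility for linearly coupled networks of single-input single-output Lur'e systems that satisfy Assumption~\ref{a:main}.
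The characterization holds for all weights and all initial states.
For structured networks it gives a test that consists of strong structural controllability of the separate nodes and connectivity through certain links.
With inequivalent odd characteristics this test decides local controllability.
With characteristics of distinct signed power growth it decides global controllability.
In this class of networks, the color change conditions on the interconnection are thus not needed.

Several questions remain open.
Assumption~\ref{a:main} is sharp for first order nodes, but we do not know whether its exclusions, other than affine functions, are needed for minimal nodes of higher dimension.
We have not characterized global controllability when the characteristics are identical.
It would also be useful to treat multivariable nodes, and to quantify the control effort needed in directions that only the nonlinearity makes reachable.

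\appendices

\section{Proof of Theorem \ref{t:main}}\label{ap:main}

If one of (A1)--(A3) fails, the states reachable from $x^0$ at any fixed time lie in a hyperplane.
So the conditions are necessary.
In both appendices we now assume (A1) and (A2).

Let $b_k$ be the $k$-th column of $B$.
Divide $B_k$ by $\gamma_k$, and multiply $\ph_k$ and the $k$-th rows of $W$ and $H$ by $\gamma_k$.
This changes neither the dynamics nor the similarities, so we may assume that $\gamma_k=1$ for all $k$.
We begin with a linear lemma.

\begin{lem}\label{l:chain}
Let $V\subseteq\R^n$ be a subspace that contains $\im BH$, and put $U=\{k\mid b_k\notin V\}$.
Suppose that $(A+BWC)z\in V$ whenever $z\in V$ and $(Cz)_k=0$ for all $k\in U$.
If $V\ne\R^n$, then there are a nonempty set $S_0\subseteq U$ of nodes with a common relative degree $\rho$, nonzero numbers $c_k$ for $k\in S_0$, and vectors $z_0,\dots,z_{\rho-1}\in V$ such that
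\begin{enumerate}[(i)]
\item for $k\in S_0$, the $k$-th block of $z_i$ is $c_kA_k^iB_k$;
\item $Cz_{\rho-1}=\sum_{k\in S_0}c_ke_k$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
If $U$ were empty, $V$ would contain $\im B$ and be $A$-invariant, so $V=\R^n$ by (A1).
Hence $U\ne\emptyset$.

Let $j\notin U$.
Since $CA^ib_j=0$ for $i<\rho_j-1$, the vector $t_j=A^{\rho_j-1}b_j$ lies in $V$.
It satisfies $Ct_j=e_j$, so also $A^{\rho_j}b_j+BWe_j\in V$.
By (A2), some column $c$ of $H$, or some column $c=We_j$ with $j\notin U$, has a nonzero entry in $U$.
In both cases $V$ contains a vector whose $k$-th block is $c_kB_k$ for all $k\in U$.

Let $\rho$ be the least $\rho_k$ with $k\in U$ and $c_k\ne0$, and let $S_0$ be the set of such $k$ with $\rho_k=\rho$.
By subtracting multiples of the $t_j$, we can make the outputs outside $U$ of any vector in $V$ zero without changing its blocks in $U$.
Doing so for the vector just found gives $z_0$.
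For $i<\rho-1$ we have $Cz_i=0$, so $Az_i\in V$.
Correcting $Az_i$ in the same way gives $z_{i+1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of sufficiency in Theorem \ref{t:main}]
Let $\cO$ be the orbit of $x^0$.
Let $\cL$ be the set of analytic vector fields $X$ on $\R^n$ with $X(x)\in\Delta(x)$ for all $x\in\cO$.
By Proposition~\ref{p:known}(b), such a field is, locally on $\cO$, a combination of fields in $\cL_0$ with analytic coefficients, and all fields involved are tangent to $\cO$.
Hence $\cL$ is closed under Lie brackets, under $X\mapsto[X,F]$, and under multiplication by analytic functions.

Let $V$ be the space of constant fields in $\cL$.
It suffices to show that $V=\R^n$, so suppose that this is false.
For a constant field $z$,
\begin{align}
[z,F]&=(A+BWC)z+\textstyle\sum_k(Cz)_k\,\ph_k'(y_k)b_k,\label{e:b1}\\
[z,[z,F]]&=\textstyle\sum_k(Cz)_k^2\,\ph_k''(y_k)b_k.\label{e:b2}
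\end{align}
By \eqref{e:b1}, Lemma~\ref{l:chain} applies to $V$.
Take $S_0$, $\rho$, $c_k$ and $z_i$ from that lemma.
For $k\in S_0$, replace $x_k$ by $x_k/c_k$.
This replaces $\ph_k(\eta)$ by $\ph_k(c_k\eta)/c_k$, rescales $W$ and $H$, and preserves all hypotheses.
So we may assume that $c_k=1$.
We will reach a contradiction by showing that $b_k\in V$ for some $k\in S_0$.

\smallskip
\textbf{Step 1: a minimal group of nodes.}
For $S\subseteq S_0$, consider tuples $\chi=(\chi_k)_{k\in S}$ of real analytic functions on $\R$, and put
\[
\chi^\sharp=\sum_{k\in S}\chi_k(y_k)b_k,\qquad \cN_S=\{\chi\mid\chi^\sharp\in\cL\}.
\]
By \eqref{e:b2} with $z=z_{\rho-1}$, we have $\cN_{S_0}\ne0$.
Fix a minimal $S$ for which $\cN:=\cN_S\ne0$.
Then
\begin{equation}\label{e:min}
\text{a tuple in $\cN$ with a zero component is zero.}
\end{equation}
Products and derivatives of tuples are taken componentwise.
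We write $1$ for the tuple of ones and, in the rest of this proof, $\ph$ for $(\ph_k)_{k\in S}$.
A tuple is called constant if its derivative is zero.
Since $[z_{\rho-1},\chi^\sharp]=(\chi')^\sharp$, the space $\cN$ is closed under differentiation.

We now compute the first brackets of $\chi^\sharp$ with $F$.
For a node $k\in S$ we suppress the index $k$ and write $g_j=A^jb_k$ and $y^{(i)}=C_kA_k^ix_k$.
The derivative of $y^{(i)}$ along $g_j$ is
\begin{equation}\label{e:markov}
C_kA_k^{i+j}B_k=\begin{cases}0&\text{if }i+j<\rho-1,\\ 1&\text{if }i+j=\rho-1.\end{cases}
\end{equation}
In particular, the derivative of $y^{(i)}$ along $F$ is $y^{(i+1)}$ for $i\le\rho-2$.
Let $\chi^{[i]}$ be the $i$-th derivative of $\chi(y)$ along $F$.
For $i\le\rho-1$ it is a function of $y,\dots,y^{(i)}$ only, and the chain rule gives
\begin{equation}\label{e:faa}
\frac{\partial\chi^{[i]}}{\partial y^{(i)}}=\chi',\qquad
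\frac{\partial\chi^{[i]}}{\partial y^{(i-1)}}=i\chi''y^{(1)}\quad(i\ge1).
\end{equation}
For $j\le\rho-2$ we have $Cg_j=0$, and thus $[\chi^{[i]}g_j,F]=\chi^{[i]}g_{j+1}-\chi^{[i+1]}g_j$.
Hence, for $\chi\in\cN$ and $0\le j\le\rho-1$,
\begin{equation}\label{e:Y}
Y_j(\chi):=\sum_{k\in S}\sum_{i=0}^j(-1)^i\binom ji\chi^{[i]}g_{j-i}\in\cL.
\end{equation}
The $k$-th summand involves only the state of node $k$.

If $\chi\in\cN$ is constant and nonzero, then $z=Y_{\rho-1}(\chi)$ is a constant field, and \eqref{e:b2} gives $\chi^2\ph''\in\cN$.
By Assumption~\ref{a:main}(b), this tuple is not constant.
So $\cN$ always contains a nonconstant tuple.
By \eqref{e:min}, applied to the derivative, all components of such a tuple are nonconstant.

\smallskip
\textbf{Step 2: a Lie algebra acting on $\cN$.}
Put $\sigma=(-1)^{\rho-1}$.
For tuples $f,h,\chi$ define
\[
T_f\chi=f\chi'-\sigma f'\chi,\qquad \{f,h\}=fh'-f'h .
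\]
A direct calculation gives $T_fT_h-T_hT_f=T_{\{f,h\}}$.
Therefore
\[
\cG=\{f\mid T_f\cN\subseteq\cN\}
\]
is a Lie algebra under $\{\cdot,\cdot\}$.
It contains $1$, so it is closed under differentiation.
Moreover,
\begin{equation}\label{e:const}
\text{every constant tuple $d\in\cG$ is a multiple of $1$.}
\end{equation}
Indeed, take a nonconstant $\chi\in\cN$ and any $k\in S$.
The tuple $d\chi'-d_k\chi'\in\cN$ has a zero component, so it vanishes by \eqref{e:min}.

We claim that
\begin{equation}\label{e:claim}
\cN\subseteq\cG,\qquad \xi:=\ph'+d\in\cG\ \text{ for some constant }d.
\end{equation}
To see this, consider a field $Z=\zeta+\sum_{k\in S_0}f_k(y_k)b_k\in\cL$ with $\zeta$ constant.
Let $\zeta_k$ be the $k$-th block of $\zeta$, and put $f=(f_k)_{k\in S}$ and $d^j=(C_kA_k^j\zeta_k)_{k\in S}$.
Suppose that $i\le\rho-1$ and $d^j=0$ for all $j<i$.
At the nodes of $S$, the derivative of $y^{(j)}$ along $Z$ is then zero for $j<i$.
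For $j=i$ it is $d^i$ if $i<\rho-1$, and $d^i+f$ if $i=\rho-1$.
The derivative of $y$ along $Y_i(\chi)$ is zero if $i<\rho-1$, and $\chi$ if $i=\rho-1$.
By \eqref{e:faa} and \eqref{e:Y},
\begin{equation}\label{e:ZY}
[Z,Y_i(\chi)]=\begin{cases}(-1)^i(d^i\chi')^\sharp&\text{if }i<\rho-1,\\ \sigma\,(T_{d^i+f}\chi)^\sharp&\text{if }i=\rho-1.\end{cases}
\end{equation}
Taking $Z=\psi^\sharp$ with $\psi\in\cN$ and $i=\rho-1$ gives $\cN\subseteq\cG$.

Now take $Z=[z_{\rho-1},F]$, which has the above form with $f=\ph'$.
Proceed through $i=0,\dots,\rho-2$.
At stage $i$, formula \eqref{e:ZY} shows that $d^i\in\cG$, so $d^i$ is a multiple of $1$ by \eqref{e:const}.
By \eqref{e:markov} and Lemma~\ref{l:chain}(i), subtracting that multiple of $z_{\rho-1-i}$ from $Z$ makes $d^i$ zero and keeps $d^0,\dots,d^{i-1}$ zero.
After the last stage, \eqref{e:ZY} with $i=\rho-1$ gives $\ph'+d^{\rho-1}\in\cG$.
This proves \eqref{e:claim}.
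In particular, $\ph''=\xi'\in\cG$.

It follows that $\cN$ contains a tuple $\psi$ with $\psi''\ne0$.
Otherwise, take a nonconstant $\chi\in\cN$, whose components then have degree one.
Since $T_\xi\chi'=-\sigma\ph''\chi'$ lies in $\cN$, it is affine, and the components of $\xi$ are polynomials of degree two.
But then the components of $T_\xi\chi\in\cN$ have degree two, because $1-2\sigma\ne0$.
This is a contradiction.
We fix such a $\psi$.
By \eqref{e:min}, none of its components is affine.

\smallskip
\textbf{Step 3: multipliers.}
Let $\cR$ be the set of tuples $\omega$ with $\omega\cG\subseteq\cG$.
It is an algebra that contains $1$, and $\cR\subseteq\cG$ because $1\in\cG$.
For all tuples $f,h,p,\omega$ we have
\begin{gather*}
\{f,\omega p\}-\omega\{f,p\}=f\omega'p,\\
\begin{split}
\{\{f,h\},p\}'-\{f,\{h',p\}\}&+\{h,\{f',p\}\}\\ &=-2(f'h''-f''h')p,
\end{split}
\end{gather*}
as one checks by expanding.
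The second identity is a case of the Wronskian identity mentioned in the introduction.
Consequently, for $f,h\in\cG$ and $\omega\in\cR$,
\begin{equation}\label{e:mult}
f\omega'\in\cR\quad\text{and}\quad f'h''-f''h'\in\cR.
\end{equation}
In particular, $\cR$ is closed under differentiation.

\smallskip
\textbf{Step 4: $\cR$ contains a nonconstant tuple.}
Suppose not.
For $f\in\cG$, the choice $h=f'$ in \eqref{e:mult} shows that $f'f'''-(f'')^2$ is constant.
Differentiation gives $f'f''''=f''f'''$.
So each component of $f$ satisfies $f_k'''=\kappa f_k'$ for some real $\kappa$, which may depend on $f$ and $k$.
Call such functions {\em elementary}.
They are polynomials of degree at most two, or combinations of $1$ and $e^{\pm\lambda\eta}$ with $\lambda^2=\kappa\neq0$.
We will find a tuple in $\cN\subseteq\cG$ with a component that is not elementary.

\emph{Case 1: $\rho$ is even.}
Then $\tilde\psi:=T_\psi\psi=2\psi\psi'\in\cN$.
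If $\psi_k$ has degree two, then $\tilde\psi_k$ has degree three.
Otherwise $\psi_k$ contains a term $e^{\lambda\eta}$ with $\lambda\neq0$, and $\tilde\psi_k$ contains $e^{2\lambda\eta}$.
A suitable real combination of $\psi_k$ and $\tilde\psi_k$ then contains both terms, and is not elementary.

\emph{Case 2: $\rho$ is odd and $\rho\ge3$.}
Write $Y_j=Y_j(\psi)$.
We compute at a single node and put $\mu=C_kA_k^\rho B_k$.
Along $Y_1=\psi g_1-\psi'y^{(1)}g_0$, the derivatives of $y^{(\rho-2)}$ and $y^{(\rho-1)}$ are $\psi$ and $\mu\psi-\psi'y^{(1)}$, and those of $y^{(i)}$ with $i<\rho-2$ vanish.
Along $Y_{\rho-1}$, the derivatives of $y$ and $y^{(1)}$ are $\psi$ and $\mu\psi-(\rho-1)\psi'y^{(1)}$.
With \eqref{e:faa} this gives
\begin{multline*}
[Y_1,Y_{\rho-1}]=-\rho\psi\psi'g_1\\
+\big(\rho(\psi\psi''-(\psi')^2)y^{(1)}+2\mu\psi\psi'\big)g_0 .
\end{multline*}
Along this field, the derivative of $y^{(\rho-2)}$ is $-\rho\psi\psi'$, and those of $y^{(i)}$ with $i<\rho-2$ vanish.
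Along $Y_{\rho-2}$, the derivatives of $y$ and $y^{(1)}$ are $0$ and $\psi$.
Therefore
\[
[Y_{\rho-2},[Y_1,Y_{\rho-1}]]=\rho\,\tilde\psi^\sharp,\qquad\tilde\psi:=\psi^2\psi''-2\psi(\psi')^2,
\]
and $\tilde\psi\in\cN$.
If $\psi_k$ has degree two, then $\tilde\psi_k$ has degree four.
If $\psi_k$ contains $e^{\lambda\eta}$, then $\tilde\psi_k$ contains $e^{3\lambda\eta}$.
We conclude as in Case~1.

\emph{Case 3: $\rho=1$.}
Since $\xi_k$ is elementary, Assumption~\ref{a:main} forces $\ph_k$ to have degree three for every $k\in S$.
Both $\psi_k$ and $\xi_k+\psi_k$ are elementary, so $\psi_k$ has degree two.
Thus $\psi''\in\cN$ is a nonzero constant tuple, and $1\in\cN$ by \eqref{e:const}.
Then $\ph''=-T_\xi1\in\cN$.
By \eqref{e:const}, the components of $\ph'''$ are equal.
So there are $q\ne0$ and numbers $\eta_k$ such that $\ph_k(\eta)-q(\eta-\eta_k)^3$ is affine for $k\in S$.
With $w_k=y_k-\eta_k$, we obtain $E:=\sum_{k\in S}w_kb_k\in\cL$.

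Split $\R^n$ into the span of the $b_k$, $k\in S$, and the common kernel of the $y_k$, $k\in S$.
In the corresponding coordinates, $E=\sum_{k\in S}w_k\,\partial/\partial w_k$.
The field $F$ is the sum of $q\sum_{k\in S}w_k^3b_k$, an affine field, and $\sum_{k\notin S}\ph_k(y_k)b_k$.
The first is an eigenvector of $\ad_E=[E,\cdot]$ with eigenvalue $2$.
The second is a sum of eigenvectors with eigenvalues in $\{-1,0,1\}$, and the third commutes with $E$.
Hence
\[
(\ad_E^3-\ad_E)F=6q\textstyle\sum_{k\in S}w_k^3b_k\in\cL,
\]
and $\cN$ contains a tuple of cubics.
This completes Step~4.

\smallskip
\textbf{Step 5: separating one node.}
Choose $\bar\omega\in\cR$ and $k\in S$ with $\bar\omega_k'\ne0$.
Let $l\in S\setminus\{k\}$, and let $(1,\beta)$ be a similarity from $k$ to $l$.
By (A3), the analytic function $y_l-y_k-\beta$ does not vanish identically on the connected manifold $\cO$.
By Lemma~\ref{l:count} and Baire's theorem, the points at which none of these functions vanishes are dense in $\cO$.
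Fix such a point $x$, with outputs $y=Cx$.

For each $l\in S\setminus\{k\}$ there is $\omega^l\in\cR$ with $\omega^l_k(y_k)\ne\omega^l_l(y_l)$.
If not, then, since $\cR$ is closed under differentiation, analyticity gives
\[
\omega_k(y_k+s)=\omega_l(y_l+s)\quad\text{for all }\omega\in\cR,\ s\in\R.
\]
By \eqref{e:mult} this applies to $\bar\omega'$ and to $\ph''\bar\omega'$.
Dividing, we find $\ph_k''(y_k+s)=\ph_l''(y_l+s)$ for all $s$.
So $(1,y_l-y_k)$ is a similarity, contrary to the choice of $x$.

After subtracting a multiple of $1$ and scaling, we may assume that $\omega^l_k(y_k)=1$ and $\omega^l_l(y_l)=0$.
Put
\[
\theta=\prod_{l\in S\setminus\{k\}}(\omega^l)^2,\qquad f=2\theta-\theta^2\in\cR\subseteq\cG.
\]
Then $f_k(y_k)=1$ and $f_k'(y_k)=0$, while $f_l(y_l)=f_l'(y_l)=0$ for $l\ne k$.
Some derivative $\chi\in\cN$ of $\psi$, possibly $\psi$ itself, satisfies $\chi_k'(y_k)\ne0$.
Since $T_f\chi\in\cN$,
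\[
\chi_k'(y_k)\,b_k=(T_f\chi)^\sharp(x)\in\Delta(x).
\]
So $b_k\in\Delta(x)$ on a dense subset of $\cO$.
As $\dim\Delta$ is constant on $\cO$, this holds on all of $\cO$.
Hence $b_k\in V$, which contradicts $k\in S_0\subseteq U$.
\end{IEEEproof}

\section{Proof of Theorem \ref{t:ctrl}(c)}\label{ap:glob}

The argument uses the extension technique of Jurdjevic and Kupka \cite{JK,Jur}.

\begin{IEEEproof}
Fix a realization.
It satisfies (A1) and (A2).
Write $x\to_t\hat x$ if, for every $\tau>0$, the state $x$ can be steered into every neighborhood of $\hat x$ within time $t+\tau$.
By continuous dependence on initial states, $x\to_t\hat x$ and $\hat x\to_r\tilde x$ imply $x\to_{t+r}\tilde x$.
For fixed $x$, the set of pairs $(t,\hat x)$ with $x\to_t\hat x$ is closed.
Let
\[
V=\{z\mid x\to_0x+sz\text{ for all }x\in\R^n,\ s\in\R\}.
\]
This is a subspace.
Large inputs of short duration show that it contains $\im BH$.
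Let $\pi$ be a linear projection with kernel $V$.
Fix $z\in V$ and put $F_s(x)=\pi F(x+sz)$.

Starting from $x$, translate by $sz$, follow $F$ for a time $h$, and translate by $-sz-h(I-\pi)F(x+sz)$.
Both translations are by vectors in $V$.
Hence $x\to_hx+hF_s(x)+O(h^2)$, locally uniformly in $x$ for fixed $s$.
By the convergence of Euler's method, $x\to_t\hat x$ whenever the flow of $F_s$ takes $x$ to $\hat x$ in time $t$.

Now
\[
F_s(x)=\pi(A+BWC)(x+sz)+\sum_k\ph_k\big(y_k+s(Cz)_k\big)\pi b_k .
\]
As $|s|\to\infty$, the first term grows with exponent $1$ if $\pi(A+BWC)z\ne0$.
The $k$-th term of the sum grows with exponent $\alpha_k$ if $(Cz)_k\pi b_k\ne0$.
All other terms are independent of $s$.
Suppose that some term grows, and let $\alpha$ be the largest exponent that occurs.
It occurs only once, so \eqref{e:growth} gives
\[
\frac{F_s(x)}{\sgn(s)|s|^\alpha}\to w\quad\text{as }|s|\to\infty,
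\]
locally uniformly in $x$, for a constant nonzero vector $w\in\im\pi$.
Follow $F_s$ for a time $r/|s|^\alpha$, with $r>0$, and let $s\to\pm\infty$.
This gives $x\to_0x\pm rw$.
So $w\in V$, which is impossible because $V\cap\im\pi=0$.

Thus no term grows, and in particular $(A+BWC)V\subseteq V$.
Moreover, $(Cz)_k=0$ whenever $z\in V$ and $b_k\notin V$.
Lemma~\ref{l:chain} applies and its conclusion (ii) is impossible, so $V=\R^n$.

Every state can therefore be steered arbitrarily close to every other, in arbitrarily short time.
In particular (A3) holds at every state, and Theorem~\ref{t:main} gives $\Delta(\hat x)=\R^n$ for all $\hat x$.
The time reversed network has the same $\Delta$.
By Proposition~\ref{p:known}(a), the set of states that can be steered exactly to $\hat x$ within time $T/2$ has nonempty interior.
Any state can be steered into this interior within time $T/2$, which proves global controllability.
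\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{source} J.~Jia, B.~M. Shali, H.~J. van Waarde, M.~K. Camlibel, and H.~L. Trentelman, ``Scalable controllability analysis of structured networks,'' arXiv:2012.09087, 2020.

\bibitem{MZC} N.~Monshizadeh, S.~Zhang, and M.~K. Camlibel, ``Zero forcing sets and controllability of dynamical systems defined on graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

\bibitem{unify} J.~Jia, H.~J. van Waarde, H.~L. Trentelman, and M.~K. Camlibel, ``A unifying framework for strong structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~66, 2021.

\bibitem{Ni} Y.~Ni, X.~Lou, J.~Jiao, and J.~Jia, ``Strong structural controllability of structured networks with MIMO node systems,'' arXiv:2305.10747, 2023.

\bibitem{Cowan} N.~J. Cowan, E.~J. Chastain, D.~A. Vilhena, J.~S. Freudenberg, and C.~T. Bergstrom, ``Nodal dynamics, not degree distributions, determine the structural controllability of complex networks,'' \emph{PLoS ONE}, vol.~7, 2012.

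\bibitem{Angulo} M.~T. Angulo, A.~Aparicio, and C.~H. Moog, ``Structural accessibility and structural observability of nonlinear networked systems,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~7, 2020.

\bibitem{CE} N.~Cuneo and J.-P. Eckmann, ``Controlling general polynomial networks,'' \emph{Commun. Math. Phys.}, vol.~328, 2014.

\bibitem{CEHR} N.~Cuneo, J.-P. Eckmann, M.~Hairer, and L.~Rey-Bellet, ``Non-equilibrium steady states for networks of oscillators,'' \emph{Electron. J. Probab.}, vol.~23, 2018.

\bibitem{Whalen} A.~J. Whalen, S.~N. Brennan, T.~D. Sauer, and S.~J. Schiff, ``Observability and controllability of nonlinear networks: The role of symmetry,'' \emph{Phys. Rev. X}, vol.~5, 2015.

\bibitem{Li} J.-S. Li, I.~Dasanayake, and J.~Ruths, ``Control and synchronization of neuron ensembles,'' \emph{IEEE Trans. Autom. Control}, vol.~58, 2013.

\bibitem{ABS} A.~Agrachev, Y.~Baryshnikov, and A.~Sarychev, ``Ensemble controllability by Lie algebraic methods,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~22, 2016.

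\bibitem{Raz} Yu.~P. Razmyslov, \emph{Identities of Algebras and Their Representations}. American Mathematical Society, 1994.

\bibitem{SJ} H.~J. Sussmann and V.~Jurdjevic, ``Controllability of nonlinear systems,'' \emph{J. Differential Equations}, vol.~12, 1972.

\bibitem{Jur} V.~Jurdjevic, \emph{Geometric Control Theory}. Cambridge University Press, 1997.

\bibitem{Bru} P.~Brunovsk\'y, ``Local controllability of odd systems,'' \emph{Banach Center Publ.}, vol.~1, 1976.

\bibitem{Sus} H.~J. Sussmann, ``A general theorem on local controllability,'' \emph{SIAM J. Control Optim.}, vol.~25, 1987.

\bibitem{WS} S.~Watanabe and S.~H. Strogatz, ``Constants of motion for superconducting Josephson arrays,'' \emph{Physica D}, vol.~74, 1994.

\bibitem{Rahmani} A.~Rahmani, M.~Ji, M.~Mesbahi, and M.~Egerstedt, ``Controllability of multi-agent systems from a graph-theoretic perspective,'' \emph{SIAM J. Control Optim.}, vol.~48, 2009.

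\bibitem{ZCC} S.~Zhang, M.~Cao, and M.~K. Camlibel, ``Upper and lower bounds for controllable subspaces of networks of diffusively coupled agents,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

\bibitem{AS} F.~Albertini and E.~D. Sontag, ``For neural networks, function determines form,'' \emph{Neural Networks}, vol.~6, 1993.

\bibitem{JK} V.~Jurdjevic and I.~Kupka, ``Polynomial control systems,'' \emph{Math. Ann.}, vol.~272, 1985.

\end{thebibliography}

\end{document}
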